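# The Randomly Started Projected Newton Method Has a Polynomial Expected Step Count for the Symmetric Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Tapia and Whitley proved that the Projected Newton Method for a real symmetric matrix $A$ has q-order $1+\sqrt2$, on the assumption that its eigenvalue estimates converge to an eigenvalue. Their theorem does not say whether this happens from a poor start, or how long it takes. We answer both questions for the unmodified method in exact arithmetic. Let $A$ have order $n$ and not be a multiple of the identity. Choose the initial vector uniformly on the unit sphere and, independently, the initial scalar uniformly in $[-\|A\|,\|A\|]$. We prove that the expected number of steps needed to reach an eigenpair residual of at most $\varepsilon\|A\|$ is $O\big((n\log n+\log(1/\varepsilon))^{11}\big)$. The constant is absolute, so the bound does not depend on eigenvalue gaps or multiplicities. With probability one the iterates converge to an eigenpair, and the eigenvector errors satisfy $\|x_{k+1}-x_*\|/\|x_k-x_*\|^{1+\sqrt2}\to1$. We also show that a nonreal initial scalar leaves only one, explicitly described, way for the method to fail, whatever the initial vector.

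## 1 Introduction

Let $A$ be a real symmetric matrix of order $n$. Peters and Wilkinson (1979) considered Newton's method for the equations

$$(A-\lambda I)x=0,\qquad \tfrac12(1-x^Tx)=0, \tag{1}$$

with the vector renormalized in the 2-norm after each step. From a pair $(x,\lambda)$ with $\|x\|=1$, this Projected Newton Method computes

$$\begin{pmatrix}A-\lambda I&-x\\-x^T&0\end{pmatrix}\begin{pmatrix}\Delta x\\ \Delta\lambda\end{pmatrix}=-\begin{pmatrix}(A-\lambda I)x\\0\end{pmatrix},\qquad x_+=\frac{x+\Delta x}{\|x+\Delta x\|},\quad \lambda_+=\lambda+\Delta\lambda. \tag{2}$$

Call the step *regular* if $\lambda$ is not an eigenvalue and $x^T(A-\lambda I)^{-1}x\ne0$. The system is then nonsingular, $x_+$ is a multiple of $(A-\lambda I)^{-1}x$, and

$$\lambda_+=\lambda+\frac1{x^T(A-\lambda I)^{-1}x},\qquad x^Tx_+>0. \tag{3}$$

Tapia and Whitley (1988) proved that if $\lambda_k$ converges to an eigenvalue without ever equalling it, then $\lambda_k$ and $x_k$ each converge with q-order $1+\sqrt2$. Tapia, Dennis and Schäfermeyer (2018) developed further the connections among Newton's method, inverse iteration and Rayleigh Quotient Iteration. Armentano (2014) estimated the radius of quadratic convergence of the complex form of (2). Armentano, Beltrán, Bürgisser, Cucker and Shub (2018) used it in an algorithm with polynomial average cost on complex Gaussian matrices. In that algorithm a homotopy keeps every Newton step close to a solution.

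More is known about the global behavior of Rayleigh Quotient Iteration. Its residuals never increase, and for symmetric matrices it converges from almost every start (Parlett and Kahan (1969); Batterson and Smillie (1989)). The iteration (2) lacks this monotonicity. When the denominator in (3) is small, the new eigenvalue estimate is far from the spectrum and the new residual is large. We know of no published bound on the number of steps that (2) takes from a start that is not near an eigenpair.

We prove such a bound for a random start. It is polynomial in $n$ and $\log(1/\varepsilon)$, where $\varepsilon$ is the relative residual sought, and it is uniform over symmetric matrices. Only the start is random, and there is no damping or restarting. It follows that the hypotheses of Tapia and Whitley hold almost everywhere when $A$ is not a multiple of the identity. We also replace their two-sided error estimates by exact limits.

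The proof begins with the observation that, in suitable coordinates, the step is one-to-one and expands a certain measure. Since the volume available to the iterates is limited, most orbits cannot expand for long. The use of an expanding measure in place of a Lyapunov function is due to Rantzer (2001). Our coordinates are those that linearize the QR algorithm and the Toda flow (see Deift, Nanda and Tomei (1983)). Most of the work concerns stretches of an orbit along which there is almost no expansion. There we use an exponentially accurate approximation of a slow motion, in the spirit of Neishtadt (1984). No theorem from these papers is needed.

Section 2 contains the theorem, its proof, and a deterministic companion for nonreal $\lambda_0$. Section 3 records what remains open.

## 2 Main result

Throughout, $A$ is not a multiple of the identity. (If it is, one regular step gives an exact eigenpair.) Its eigenvalues, with repetition, are $t_1,\dots,t_n$, with orthonormal eigenvectors $v_1,\dots,v_n$. Let $\gamma$ be the least distance between distinct eigenvalues, and let $\kappa=1+\sqrt2$.

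A unit vector $x$ has *weights* $w_i=|v_i^Tx|^2$, and we write $Ef=\sum_iw_if(t_i)$. Put

$$r=\|(A-\lambda I)x\|,\qquad d=\|(A-\lambda I)^{-1}x\|^{-1},\qquad J=\frac{r^2}{d^2}=E|t-\lambda|^2\;E|t-\lambda|^{-2}.$$

By the Cauchy–Schwarz inequality, $J\ge1$. From (3),

$$w_i^+=\frac{d^2w_i}{|t_i-\lambda|^2},\qquad E\,\frac{t-\lambda_+}{t-\lambda}=0,\qquad r_+^2=|\lambda_+-\lambda|^2-d^2. \tag{4}$$

Thus the method acts on *states* $(w,\lambda)$, and it commutes with affine changes of the variable $t$. At step $k$ we write $w^{(k)},E_k,r_k,d_k,J_k$.

In Lemma 1 and the final Proposition we allow complex $x$ and $\lambda$, with $x^*$ in place of $x^T$; relations (3) and (4) remain valid. Everywhere else the iterates are real.

The first lemma describes the final phase of the iteration. It sharpens the local analysis of Tapia and Whitley.

**Lemma 1** *Suppose that $x_0$ is not an eigenvector, $\lambda_0$ is not an eigenvalue, and $r_0\le\gamma/10$. Then all steps are regular, $(x_k,\lambda_k)$ converges to an eigenpair $(x_*,\lambda_*)$, and $r_k\le2\|A\|\,2^{-\kappa^k}$. Moreover,*

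$$\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|^{1+\sqrt2}}\to1,\qquad \frac{|\lambda_{k+1}-\lambda_*|}{|\lambda_k-\lambda_*|^{1+\sqrt2}}\to\gamma_*^{-\sqrt2}, \tag{5}$$

*where $\gamma_*$ is the distance from $\lambda_*$ to the nearest other eigenvalue having positive initial weight.*

**Proof.** Some eigenvalue $\lambda_*$ lies within $r_0$ of $\lambda_0$. Let $e=|\lambda-\lambda_*|/\gamma$, and let $s$ be the tangent of the angle between $x$ and the eigenspace of $\lambda_*$. The initial sine is at most $r_0/(0.9\gamma)\le1/9$, so $0<e_0,s_0\le1/8$.

Let $\langle\cdot\rangle$ denote the weighted average over the $t_i\ne\lambda_*$, and put $\xi_i=(\lambda-\lambda_*)/(t_i-\lambda_*)$, so that $|\xi_i|\le e$. By (4),

$$\lambda_+-\lambda_*=-(\lambda-\lambda_*)\,s^2\,\frac{\langle1/(1-\xi)\rangle}{1-s^2\langle\xi/(1-\xi)\rangle},\qquad s_+^2=s^2\Big\langle\Big|\frac{\xi}{1-\xi}\Big|^2\Big\rangle. \tag{6}$$

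If $0<e,s\le1/8$, the step is therefore regular, with $0<e_+\le2es^2$ and $0<s_+\le2es$. With $\zeta_k=2^{-\kappa^k}$, induction gives $2s_k\le\zeta_k$ and $2e_k\le\zeta_k^{\sqrt2}$. The residual bound follows from $r\le2\|A\|(e+s)$.

The projections of the $x_k$ on the eigenspace are multiples of one vector. Since $x_k^*x_{k+1}>0$, their successive phases differ by $O(s_ks_{k+1})$. Hence $x_k$ converges to an eigenvector $x_*$, and $\|x_k-x_*\|\sim s_k$.

Each step multiplies $w_i/w_j$ by $|t_j-\lambda_k|^2/|t_i-\lambda_k|^2$. The average $\langle\cdot\rangle$ therefore concentrates on the eigenvalues at distance $\gamma_*$ from $\lambda_*$. With $\hat e=|\lambda-\lambda_*|/\gamma_*$, (6) becomes $\hat e_+\sim\hat es^2$ and $s_+\sim\hat es$. So $\Delta=\log\hat e-\sqrt2\log s$ satisfies $\Delta_+=(1-\sqrt2)\Delta+o(1)$, and tends to zero. Thus $s_+\sim s^\kappa$ and $\hat e_+\sim\hat e^\kappa$, which is (5). □

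For states with all weights positive, take coordinates $y_i=\log(w_i/w_n)$, $i<n$, and define

$$d\mu=r^{-2}\,dy\,d\lambda.$$

**Lemma 2** *For almost every state, all steps are regular. Let $G$ be a measurable set of such states whose $k$th iterates lie in $G'$, and suppose that $J_0\cdots J_{k-1}\ge\Gamma$ on $G$. Then $\mu(G)\le\mu(G')/\Gamma$.*

**Proof.** Factor a regular step as $(w,\lambda)\mapsto(w^+,\lambda)\mapsto(w^+,\lambda_+)$. The first map translates $y$ by a vector depending only on $\lambda$. It is one-to-one and preserves $dy\,d\lambda$.

Let $\rho$ and $\sigma^2>0$ be the mean and variance of $t$ under $w^+$. By (4), $E_+(t-\lambda)(t-\lambda_+)=0$, that is,

$$(\lambda-\rho)(\lambda_+-\rho)=-\sigma^2.$$

So the second map is also one-to-one, and for fixed $w^+$,

$$\frac{\partial\lambda_+}{\partial\lambda}=\frac{\sigma^2}{(\lambda-\rho)^2}=\frac{\sigma^2+(\lambda_+-\rho)^2}{\sigma^2+(\lambda-\rho)^2}=\frac{r_+^2}{d^2}.$$

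The Jacobian of the step with respect to $\mu$ is thus $(r_+^2/d^2)(r^2/r_+^2)=J$. The inequality follows by a change of variables.

For each $w$, only finitely many $\lambda$ give an irregular step. Since $J\ge1$, preimages of null sets are null. This proves the first assertion. □

From now on we consider only orbits whose steps are all regular. The next four lemmas show that $J$ is very unlikely to stay near $1$ for long. In them we assume $\|A\|\le1$ and fix an integer $V\ge n$. We set

$$K=30V,\qquad L=BV^3,\qquad \delta=\frac1{BL},\qquad \eta=\frac\delta B,\qquad T=B^3V^4.$$

Here $B$ is a sufficiently large absolute constant divisible by $6$, and $V$ is sufficiently large in terms of $B$. In these lemmas the constants implied by $O(\cdot)$ are absolute and do not depend on $B$.

Consider a segment of an orbit, renumbered to start at time $0$ and end at an even time, its *length*. Choose eigenvalues $t_p<t_q$, and make the affine change of variable that sends them to $-1$ and $1$. This change does not shorten distances. In the new variable define

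$$a_k=\lambda_k,\quad \ell_k(t)=t-a_k\quad(k\text{ even});\qquad a_k=1/\lambda_k,\quad \ell_k(t)=1-a_kt\quad(k\text{ odd}).$$

By (4), $w_i^{(k+1)}=c_kw_i^{(k)}/\ell_k(t_i)^2$ for some $c_k>0$. We call the segment *stalled* if, for some $p$ and $q$, it satisfies throughout

$$|a_k|\le\eta,\qquad |c_k-1|\le\eta,\qquad\text{and, for even }k,\quad E_k(|t|-1)^2\le\eta^2. \tag{7}$$

In a stalled segment the weight lies near two points, and the eigenvalue estimate alternates between their midpoint and a distant point.

**Lemma 3** *If the product of $T+3$ consecutive values $J_k$ is at most $1+(\eta/B)^2$, then the corresponding iterates contain a stalled segment of length $T$.*

**Proof.** Put $\theta_k=\sqrt{J_k-1}$ and $\theta=\eta/B$. Then $\sum\theta_k^2\le\theta^2$, and so $\sum\theta_k\le\theta\sqrt{T+3}\le1/B$. The function $Z_k=(t-\lambda_k)/r_k$ satisfies

$$E_k(|Z_k|-1)^2\le E_k(Z_k-Z_k^{-1})^2=\theta_k^2,\qquad w^{(k+1)}=\frac{w^{(k)}}{J_kZ_k^2}. \tag{8}$$

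By Cauchy–Schwarz, $E_k|Z_k^{-2}-1|\le\sqrt{J_k}\,\theta_k$. Hence $\|w^{(k+1)}-w^{(k)}\|_1\le\theta_k+\theta_k^2$, and any two of the weight vectors differ by at most $2/B$ in the 1-norm.

Let $m_k=E_kZ_k$ and $Y=\sqrt{J_k}\,Z_k$. By (4), $Y$ and $Z_{k+1}$ are an orthonormal basis of the affine functions with respect to $E_{k+1}$. Therefore

$$1=\alpha Y+m_{k+1}Z_{k+1},\qquad \alpha^2+m_{k+1}^2=1,\qquad \alpha=\frac{E_kZ_k^{-1}}{\sqrt{J_k}}=m_k+O(\theta).$$

We also have $E_{k+1}(Y^2-1)^2=\theta_k^2$. Together with (8), this shows that at some eigenvalue both $|Y|$ and $|Z_{k+1}|$ are $1+O(\theta)$. Evaluating the first identity there and squaring gives $\alpha m_{k+1}=O(\theta)$. So one of $|m_k|,|m_{k+1}|$ is $O(\theta)$ and the other is $1-O(\theta)$. Dropping the first iterate if necessary, we may assume that $m_k=O(\theta)$ for even $k$, $0\le k\le T$.

For such $k$, (8) shows that each sign of $Z_k$ carries weight $\frac12+O(\theta)$. It also shows that all but $1/16$ of the weight lies in the two intervals $|Z_k\pm1|\le4\theta$. Hence $w^{(k)}$ has weight at most $1/16$ to the left of the left interval, and at most $0.6$ to its right. It follows that the lower quartile $t_p$ of $w^{(0)}$ lies in the left interval for every even $k$. Likewise the upper quartile $t_q$ lies in the right interval.

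Send $t_p,t_q$ to $-1,1$. For even $k$ we then have $\lambda_k=O(\theta)$, $r_k=1+O(\theta)$ and $E_k(|t|-1)^2=O(\theta^2)$. Since $\lambda_{k+1}=\lambda_k+r_k/E_kZ_k^{-1}$, we also have $a_{k+1}=O(\theta)$. Finally, by (4), both

$$c_k=\frac{r_k^2}{J_k}\qquad\text{and}\qquad c_{k+1}=\frac{a_{k+1}^2\big((\lambda_{k+1}-\lambda_k)^2-d_k^2\big)}{J_{k+1}}$$

are $1+O(\theta)$. For large $B$ these estimates imply (7). □

Within a stalled segment we always use the new variable. Call $t_i$ *central* if $\big||t_i|-1\big|\le\delta$, and *remote* if $|t_i|>1/(2\eta)$. Call it *negligible* at time $k$ if $w_i^{(k)}\le e^{-10V}$. For even $k$, (7) gives

$$w^{(k+2)}=\frac{(1+O(\eta))\,w^{(k)}}{(\ell_k\ell_{k+1})^2},\qquad \sum_{\text{noncentral}}w_i^{(k)}\le B^{-2},\qquad \sum_{\text{remote}}t_i^2w_i^{(k)}=O(\eta^2). \tag{9}$$

Put $\pi_k(i)=w_i^{(k)}\ell_{k+1}(t_i)/\ell_k(t_i)$. Then

$$\sum_i\pi_k(i)=0,\qquad\text{and, for even }k,\quad |\pi_k(i)|+|\pi_{k+1}(i)|=O\big(w_i^{(k)}+w_i^{(k+2)}\big). \tag{10}$$

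The first relation comes from (4). For the second, note that $\pi_{k+1}=c_kw^{(k)}\ell_{k+2}/(\ell_k^2\ell_{k+1})$, and consider two cases.

- If $|t|\ge\frac12$, then $|\ell_k|$ and $|\ell_{k+2}|$ are comparable to $|t|$, and $\ell_{k+1}=O(|t|)$. So $\pi_k=O(w^{(k)})$ and $\pi_{k+1}=O\big((w^{(k)}w^{(k+2)})^{1/2}\big)$.
- If $|t|<\frac12$, both are $O(w^{(k)}/\ell_k^2)=O(w^{(k+2)})$.

For a central eigenvalue of sign $\pm$ we have $\pi_k(i)=\pm(1+O(\delta))w_i^{(k)}$. Let $P_k^\pm$ be the sum of $|\pi_k(i)|$ over these eigenvalues. By (9) and (10),

$$P_k^\pm=\tfrac12+O(1/B). \tag{11}$$

A stalled segment of length $K$ is *quiet* if each noncentral eigenvalue either is negligible at all even times, or is remote and at distance at least $1/10$ from every $\lambda_k$. Quiet segments are rare.

**Lemma 4** *For each $w$, the set of $\lambda_0$ for which $(w,\lambda_0)$ begins a quiet segment has Lebesgue measure at most $e^{-8V}$.*

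**Proof.** Fix $p$, $q$, and the set of noncentral indices that are negligible at all even times. There are at most $n^22^n$ choices. Compare two quiet segments with these data and the same initial weights, and mark the second with primes. Let

$$e_j=a_j'-a_j,\qquad D_k=\sum_{j\le k}|e_j|=O(K\eta)=O(1/B).$$

Multiply $\pi_k'$ by $\prod_{j<k}c_j/c_j'=1+O(1/B)$. This preserves (10) and gives

$$\frac{\pi_k'}{\pi_k}=\frac{\ell_{k+1}'}{\ell_{k+1}}\,\frac{\ell_k}{\ell_k'}\prod_{j<k}\Big(\frac{\ell_j}{\ell_j'}\Big)^2.$$

We now estimate the terms of the identity $\sum_i(\pi_k'(i)-\pi_k(i))=0$.

At a central eigenvalue of sign $\pm$ we have $\ell_j'/\ell_j=1\mp e_j(1+O(\delta))$. The central terms therefore sum to

$$-(P_k^++P_k^-)\Big(e_{k+1}-e_k-2\sum_{j<k}e_j\Big)+O(D_{k+1}/B).$$

By (10), the negligible terms sum to $O(ne^{-10V})$.

Each remaining eigenvalue $t$ is remote and at distance at least $1/10$ from the $\lambda_j$. For odd $j$ we have $|\ell_j(t)|\ge1/(20|t|)$, as one sees by treating $|a_jt|\ge\frac12$ and $|a_jt|<\frac12$ separately. Hence $|\ell_j'/\ell_j-1|\le20t^2|e_j|$ for all $j$. If $t^2D_{k+1}\le1/100$, this yields

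$$|\pi_k'-\pi_k|=O(t^2D_{k+1})\,(|\pi_k|+|\pi_k'|),$$

and otherwise the same bound is trivial. By (9) and (10), these terms sum to $O(\eta^2D_{k+1})$.

Using (11), we conclude that for $k<K$,

$$\Big|e_{k+1}-e_k-2\sum_{j<k}e_j\Big|\le\tfrac1{10}D_{k+1}+\nu,\qquad \nu=O(ne^{-10V}).$$

Suppose that $e_0>10\nu$. If $e_0,\dots,e_k$ are positive, then $e_{k+1}+\frac1{10}|e_{k+1}|\ge0.8D_k$, and so $e_{k+1}\ge0.7D_k$. By induction $1\ge D_K\ge1.7^Ke_0$, whence $e_0\le e^{-10V}$.

Since the two segments can be interchanged, $|e_0|=O(ne^{-10V})$ in every case. The total measure is thus $O(n^32^ne^{-10V})$, which is at most $e^{-8V}$. Returning to the original variable does not increase it. □

It remains to find a quiet segment inside a long stalled one. The obstacle is that the distant estimates $\lambda_k$ might return again and again to a remote eigenvalue and restore its weight. The next lemma limits how often they can do so.

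**Lemma 5** *Let a stalled segment be renumbered as $-3L\le k\le3L$. Suppose that its total noncentral weight is at most $\tau$ at all even times, where $\tau\ge e^{-5V}$. Then there is a real polynomial $Q$ of degree at most $N=10V$ such that*

$$a_k=\tanh\big(Q(k)/2\big)+O(\tau)\qquad\text{for all odd }k\text{ with }|k|\le L.$$

**Proof.** We derive a recurrence for the $a_k$, construct a polynomial solution of it up to a small error, and compare the two.

Let $b_k=\log\frac{1+a_k}{1-a_k}$, so that $a_k=\tanh(b_k/2)$. For a central $t_i$ of sign $\pm$, direct calculation gives $\log|\ell_k(t_i)|=\log(1\mp a_k)+\phi_i(b)_k$, where

$$\phi_i(b)_k=\log\Big(1+\frac{|t_i|-1}2\big(1+(-1)^ke^{\pm b_k}\big)\Big).$$

Define operators on sequences by $(Sf)_k=f_{k+1}$ and by $(\Sigma f)_0=0$, $(\Sigma f)_{k+1}-(\Sigma f)_k=f_k$. Put $M=S-1-2\Sigma$ and

$$H(b)=\log\big\langle e^{M\phi_i(b)}\big\rangle_+-\log\big\langle e^{M\phi_i(b)}\big\rangle_-,$$

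where $\langle\cdot\rangle_\pm$ is the $w^{(0)}$-weighted average over the central eigenvalues of sign $\pm$. The definition of $\pi_k$ gives

$$\log(P_k^+/P_k^-)=\text{const}-(Mb)_k+H(b)_k.$$

By (10) and (11) the left side is $O(\tau)$. Applying $1-S^{-1}$, we obtain

$$(S-2-S^{-1})b=(1-S^{-1})H(b)+O(\tau)\qquad(|k|\le2L). \tag{12}$$

Next consider pairs $f=(f^0,f^1)$ of real power series $f^j(z)=\sum_mf^j_mz^m$. With componentwise operations and the norm

$$\|f\|=\max_j\sum_m|f_m^j|(6L)^m,$$

the pairs of finite norm form a Banach algebra. A pair represents the sequence $f_k=f^{k\bmod2}(k)$; in particular $(1,-1)$ represents $(-1)^k$. Truncation $\Pi$ at degree $N$ has norm one. For $|k|\le3L$ we have

$$|f_k|\le\|f\|,\qquad |(f-\Pi f)_k|\le2^{-N}\|f\|. \tag{13}$$

On polynomials of degree at most $N+1$, differentiation $\partial$ has norm at most $(N+1)/(6L)=O(1/B)$. The shifts $S^{\pm1}$ act by exchanging the components and applying $e^{\pm\partial}$. Hence, on such polynomials, $\|S^{\pm1}\|=O(1)$ and $\|S-S^{-1}\|=O(1/B)$.

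If $f$ has degree at most $N$, then $\Sigma f$ is represented by the pair $F$ determined by

$$(e^{2\partial}-1)F^0=f^0+e^\partial f^1,\qquad F^0(0)=0,\qquad F^1=e^{-\partial}(F^0+f^0).$$

The operator $(e^{2\partial}-1)/(2\partial)$ differs from the identity by $O(1/B)$, and integration from $0$ has norm at most $6L$. So $F$ has degree at most $N+1$, and $\|F\|=O(L)\|f\|$.

Define $\tilde H$ by replacing each $\phi_i$ in $H$ with $\Pi\phi_i$ and applying $\Pi$ to the result. On the unit ball, the norm and the Lipschitz constant of $\phi_i$ are $O(\delta)$. Those of $\tilde H$ are therefore $O(\delta L)=O(1/B)$. Consequently

$$f\mapsto\tfrac12(S-S^{-1})f-\tfrac12(1-S^{-1})\tilde H(f)$$

is a contraction of the unit ball of pairs of degree at most $N$. Let $f$ be its fixed point. By (13), and because $2^{-N}\le\tau$, the sequence $f_k$ also satisfies (12).

Finally, put $e=b-f$, so that $|e_k|\le2$. The logarithm of an average of exponentials is 1-Lipschitz in the maximum norm of the exponents. Subtracting the two instances of (12) thus gives

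$$g_k:=e_{k+1}-2e_k-e_{k-1}=O\Big(\tau+\delta\sum_{|j|\le|k|+1}|e_j|\Big)\qquad(|k|\le2L).$$

The sequences $X_k=e_k+\kappa^{-1}e_{k-1}$ and $X_k'=e_k-\kappa e_{k-1}$ satisfy

$$X_{k+1}=\kappa X_k+g_k,\qquad X_{k+1}'=-\kappa^{-1}X_k'+g_k.$$

Solve the first backward from the right endpoint and the second forward from the left endpoint. This gives

$$|e_k|=O\Big(\kappa^{|k|-2L}+\sum_{|j|\le2L}\kappa^{-|k-j|}|g_j|\Big)\qquad(|k|\le2L+1).$$

Let $\omega_k=\tau+2^{|k|-2L}$ and $U=\max_{|k|\le2L+1}|e_k|/\omega_k$. Then $g_j=O(1+\delta LU)\,\omega_j$. Since $\omega_j\le2^{|k-j|}\omega_k$ and $\kappa>2$, we get $U=O(1+U/B)$, and hence $U=O(1)$. For $|k|\le L$ we have $\omega_k\le2\tau$. The lemma follows with $Q=f^1$. □

**Lemma 6** *Suppose that a stalled segment of length $T$ has, in the original variable, $r_0>e^{-V}$ and every $\lambda_k$ at distance at least $e^{-10V}$ from the spectrum. Then it contains a quiet segment.*

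**Proof.** In the new variable $r_0\le2$. The change of variable thus magnifies distances by at most $2e^V$, and all eigenvalues satisfy $|t_i|\le4e^V$.

Let $k$ be even. If $|t|<1-\delta$, then $|\ell_k\ell_{k+1}|\le1-\delta/2$. If $1+\delta<|t|\le1/(2\eta)$, then

$$|\ell_k\ell_{k+1}|\ge(|t|-\eta)(1-\eta|t|)\ge1+\delta/2.$$

By (9), every two steps multiply a weight of the first kind by at least $e^{\delta/2}$, and a weight of the second kind by at most $e^{-\delta/2}$. Weights never exceed one. At even times in $[T/3,2T/3]$, both kinds are therefore at most $e^{-\delta T/12}=e^{-BV/12}$, and so are negligible.

Suppose that there is no quiet segment. List the remote eigenvalues, with repetition, as $u_1,u_2,\dots$ in order of nondecreasing modulus. Put

$$W_j=[T/3+4jL,\ 2T/3-4jL].$$

We show by induction that $u_1,\dots,u_j$ are negligible at all even times in $W_j$. Since $W_n$ has length greater than $K$, this produces a quiet segment and a contradiction.

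Let $u=u_j$. By (9) and the induction hypothesis, the noncentral weight at even times in $W_{j-1}$ is at most $ne^{-10V}+O(\eta^2/u^2)$. As $|u|\le4e^V$, Lemma 5 applies there with $\tau$ equal to a constant multiple of $\eta^2/u^2$.

Fix an even $k_1\in W_j$, and apply that lemma with center $k_1-L$. For the $L$ odd times $k$ in $[k_1-2L,k_1]$ it gives

$$z_k:=u(ua_k-1)=R(k)+O(\eta^2),\qquad R=u^2\tanh(Q/2)-u,$$

where $Q$ is a polynomial of degree at most $10V$. Note that

$$|\ell_{k-1}(u)\ell_k(u)|=(1+O(\eta))|z_k|. \tag{14}$$

Unless it is constant, $R$ takes each value at most $10V$ times. In the nonconstant case, cut $[k_1-2L,k_1]$ wherever $R$ equals a multiple of $1/100$ in $[-4,4]$. In either case we obtain $O(V)$ intervals of two types. On the first type $|R|\ge4$. On the second type $|R|\le4$, and $R$ varies by at most $1/100$.

On an interval of the second type, the odd-numbered estimates

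$$\lambda_k=\frac u{1+z_k/u}=u-z_k+O(\eta)$$

lie within $1/50$ of one another. A remote eigenvalue $t$ that is within $1/10$ of one of them is within $1/8$ of all of them. For such $t$,

$$|\ell_{k-1}(t)\ell_k(t)|=\frac{|t-a_{k-1}|\,|t-\lambda_k|}{|\lambda_k|}\le\frac17,$$

so its weight grows by a factor of at least $e^3$ every two steps. If the interval had length at least $50V$, every such $t$ would be negligible at even times during the $K$ steps starting from its first even time. Those steps would form a quiet segment.

Hence the intervals of the second type contain only $O(V^2)$ odd times in all. At each of these,

$$|\ell_{k-1}(u)\ell_k(u)|\ge\tfrac12|u-\lambda_k|\ge\tfrac12e^{-10V},$$

so the logarithm of the weight of $u$ rises by at most $O(V)$ from time $k-1$ to time $k+1$. At each other odd time it falls by at least $1$, by (9) and (14). At time $k_1$ it is therefore at most $O(V^3)-L$. This is below $-10V$ for large $B$, and the induction is complete. □

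We can now state the theorem.

**Theorem** *There is an absolute constant $C$ with the following property. Let $A$ be a real symmetric matrix of order $n$ that is not a multiple of the identity, and let $\beta\ge\|A\|$. Choose $x_0$ uniformly on the unit sphere and, independently, $\lambda_0$ uniformly in $[-\beta,\beta]$. Generate $(x_k,\lambda_k)$ by (2), and let $r_k=\|(A-\lambda_kI)x_k\|$. With probability one all steps are regular, and the following statements hold.*

*(a) For every integer $V\ge Cn\log n$,*

$$\Pr\big\{r_k>\beta e^{-V}\text{ for all }k\le CV^{11}\big\}\le e^{-V}. \tag{15}$$

*For $0<\varepsilon<1$, the first index $k$ with $r_k\le\varepsilon\beta$ has expected value at most*

$$C\big(n\log n+\log(1/\varepsilon)\big)^{11}.$$

*(b) With probability one, $(x_k,\lambda_k)$ converges to an eigenpair and satisfies (5), where $\gamma_*$ is the distance from $\lambda_*$ to the rest of the spectrum. There is a random index $k_0$, of expected value at most $C\big(n\log n+\log(10\beta/\gamma)\big)^{11}$, such that*

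$$r_{k_0+j}\le2\beta\,2^{-(1+\sqrt2)^j}\qquad\text{for all }j\ge0.$$

**Remark.** Since $\beta$ may be arbitrarily large, the method converges with the limits (5) for almost every unit vector $x_0$ and real $\lambda_0$. An exceptional set must be allowed. Take $A=\operatorname{diag}(-\sqrt2,0,\sqrt2)$, $\lambda_0=1$, and initial weights $\big(\frac{2+\sqrt2}8,\frac12,\frac{2-\sqrt2}8\big)$. Each step reverses the weights, and $\lambda_k=(-1)^k$.

The theorem also covers a perturbed Rayleigh quotient as the initial scalar. Let $\lambda_0=x_0^TAx_0+h\|A\|\xi$, where $0<h\le1$ and $\xi$ is independent of $x_0$ and uniform in $[-1,1]$. This start has density at most $2/h$ relative to the one in the theorem with $\beta=2\|A\|$. So (15) holds for it with right side $2e^{-V}/h$.

**Proof.** Scale so that $\beta=1$. The initial weights have the Dirichlet distribution with all parameters $\frac12$. Their density with respect to $dy$ is

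$$\Gamma(n/2)\,\pi^{-n/2}\prod_iw_i^{1/2}\le\Gamma(n/2)(\pi n)^{-n/2}\le1.$$

Since $\lambda_0$ has density $\frac12$ and $r_0\le2$, the law of the initial state is at most $2\mu$. By Lemma 2, all steps are regular with probability one.

Put $m=\lceil8V(B/\eta)^2\rceil$ and $k_*=(T+3)m$. For a sufficiently large $C$, we have $k_*\le CV^{11}$. We may also assume that $V\ge Cn\log n$ implies both the requirements on $V$ in Lemmas 3–6 and the inequality $(2V^{13})^{n-1}\le e^V$.

Consider the region

$$\mathcal R=\big\{(w,\lambda):\ r>e^{-V},\ \ |\log(w_i/w_j)|\le V^{13}\text{ for all }i,j\big\}.$$

Its projection on the $y$ variables has volume at most $e^V$. On $\mathcal R$ we have $r\ge\max(e^{-V},|\lambda-Et|)$. Integrating over $\lambda$ gives

$$\mu(\mathcal R)\le4e^{2V}.$$

Let $\mathcal T$ consist of the states in $\mathcal R$ that either begin a quiet segment or have $\lambda$ within $e^{-10V}$ of an eigenvalue. By Lemma 4,

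$$\mu(\mathcal T)\le e^V\cdot e^{2V}\cdot\big(e^{-8V}+2ne^{-10V}\big)\le2e^{-5V}.$$

We set aside two events. The first is that some initial weight is less than $e^{-10V}$. Since $\Pr\{|v_i^Tx_0|\le h\}\le h\sqrt n$, it has probability at most $n^{3/2}e^{-5V}$. The second is that the orbit visits $\mathcal T$ at some time $k\le k_*$. By Lemma 2 with $\Gamma=1$, it has probability at most $4(k_*+1)e^{-5V}$.

Suppose that neither event occurs and that $r_k>e^{-V}$ for all $k\le k_*$. A step from $\mathcal R\setminus\mathcal T$ changes each $\log(w_i/w_j)$ by at most $2\log(1+2e^{10V})\le22V$. Since $10V+22Vk_*\le V^{13}$ for large $V$, induction shows that the orbit stays in $\mathcal R\setminus\mathcal T$ up to time $k_*$.

Divide the times $0,\dots,k_*-1$ into $m$ blocks of $T+3$ consecutive times. By Lemmas 3 and 6, the product of the $J_k$ over each block exceeds $1+(\eta/B)^2$, since otherwise the orbit would visit $\mathcal T$. Hence

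$$J_0\cdots J_{k_*-1}\ge\big(1+(\eta/B)^2\big)^m\ge e^{4V}.$$

By Lemma 2, such orbits have probability at most $2\mu(\mathcal R)e^{-4V}\le8e^{-2V}$. The three probabilities sum to at most $e^{-V}$, which proves (15).

Summing (15) over the integers $V\ge\max(Cn\log n,\log(1/\varepsilon))$ gives the bound on the expected value, after $C$ is enlarged.

For (b), let $k_0$ be the first index with $r_k\le\gamma/10$, and apply (a) with $\varepsilon=\gamma/(10\beta)$. With probability one, $k_0$ is finite, all weights at that time are positive, and $\lambda_{k_0}$ is not an eigenvalue. Lemma 1 now gives the remaining assertions. □

If the initial scalar is not real, the factor $J$ controls individual orbits as well as volumes. This gives a counterpart of the Parlett–Kahan alternative for Rayleigh Quotient Iteration, with no randomness. (Friess, Gilbert and Scheichl (2023) use complex shifts in that iteration for a different purpose, to target interior eigenvalues.) The three-point cycle in the Remark shows that the alternative below fails for real $\lambda_0$.

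**Proposition** *Let $x_0$ be any unit vector that is not an eigenvector, and let $\lambda_0\notin\mathbb R$. Then all steps are regular, and $|\operatorname{Im}\lambda_k|/r_k^2$ is nondecreasing. Moreover, one of the following holds:*

*(i) the iterates converge to an eigenpair and satisfy (5);*

*(ii) there are two distinct eigenvalues whose eigenspaces each carry a weight tending to $\frac12$, and $\operatorname{Re}\lambda_k$ tends to their midpoint.*

**Proof.** The number $g=x^*(A-\lambda I)^{-1}x$ has imaginary part $\operatorname{Im}\lambda/d^2\ne0$. So the step is regular, and (3) and (4) give

$$\operatorname{Im}\lambda_+=\Big(1-\frac1{d^2|g|^2}\Big)\operatorname{Im}\lambda=-\frac{r_+^2}{d^2}\operatorname{Im}\lambda.$$

Here $r_+>0$, because $x_+$ is not an eigenvector. Thus $h_k=|\operatorname{Im}\lambda_k|/r_k^2$ satisfies $h_{k+1}=J_kh_k$. Also $h_k\le1/r_k$, since $r_k\ge|\operatorname{Im}\lambda_k|$.

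If some $r_k\le\gamma/10$, Lemma 1 gives (i). Otherwise $h_k$ is bounded, and so $J_k\to1$. In this case $r_k\le1/h_0$ and $|\operatorname{Im}\lambda_k|\ge h_0\gamma^2/100$. The states therefore stay in a compact set on which the step is continuous, zero weights being allowed. The set of their limit points is mapped into itself, and at each of these points $J=1$ and $\lambda$ is not real.

Combine the weights of equal eigenvalues. At a limit point, $J=1$ means that $|t-\lambda|$ is constant on the support of $w$. So $w^+=w$, and the support has at most two points. It cannot have only one, for then $\lambda_+$ would be real. Both $\lambda$ and $\lambda_+$ are thus equidistant from the two points, and the second relation in (4) forces their weights to be equal.

There are finitely many such weight vectors, and $w^{(k+1)}-w^{(k)}\to0$. Hence $w^{(k)}$ converges to one of them, and (ii) follows. □

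## 3 Conclusion

The order $1+\sqrt2$ found by Tapia and Whitley describes almost every orbit of the Projected Newton Method. From a random start, the expected wait for that rate to take effect is polynomial in $n$ and $\log(10\beta/\gamma)$. The expected wait for a prescribed residual has a polynomial bound that does not involve the gap at all.

We do not claim that the exponent $11$ is sharp. Most of it comes from Lemmas 5 and 6, which control the remote eigenvalues. The results assume exact arithmetic and do not identify which eigenpair is found. The theorem also leaves open the choice $\lambda_0=x_0^TAx_0$ without perturbation, since these starts form a null set. Finally, the inequality $J\ge1$ can fail for a nonnormal matrix, so that case would need a different argument.
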